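# Laziness Beyond Shortest Paths: Query Bounds for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lazy planner computes the plan that would be best if every untested motion were collision free, and tests only motions that this plan uses. For a shortest path in an $n$-vertex roadmap whose edges are free independently with probability $p$, it is known that $O(n/p)$ tests suffice. We ask whether this extends to linear programs with $n$ rows and nonnegative costs whose columns must be tested. For integer data, we give a randomized polynomial-time lazy algorithm that certifies an exact optimum with $O(n\log(n\Delta W)/p)$ expected tests. Here $\Delta$ bounds the subdeterminants, and $W$ bounds the costs and the right-hand side. In particular, with polynomially bounded integer lengths, routing any number of interchangeable robots has the same worst-case query complexity as routing one, up to a logarithm. We also prove that some dependence on the numerical data is unavoidable. For a very small constant $\gamma>0$ and every $p\le 1/2$, there are programs with $O(n^2/p)$ columns on which every algorithm, lazy or not, needs $\Omega(n^{1+\gamma}/p)$ tests.

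## I. Introduction

Roadmap planners spend much of their time deciding whether edges are collision free. Lazy planners [6, 8, 15] postpone these decisions. They assume that all untested edges are free, compute a shortest path, test one of its edges, and repeat. The rule that picks the edge is called a *selector*.

Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa [13] analyzed this scheme when each edge is free independently with probability $p$. They proved that suitable selectors make $O(n/p)$ queries on any roadmap with $n$ vertices, however many edges it has, and that no algorithm does better in the worst case.

The lazy loop makes sense for any optimization problem. One may want to send a team of robots to a set of goals [21], or to compute a feedback policy under motion uncertainty [1]. The analysis of [13], however, is specific to paths: every successful query merges two connected components, which can happen fewer than $n$ times. With several robots, blocking one edge can reassign the whole team, and no such count is apparent. What these problems have in common is that they are linear programs with few rows and many columns. We therefore ask:

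> *Does laziness solve every linear program with $n$ rows in about $n/p$ queries?*

We show that it does when the numbers in the program are moderate, and that in general no algorithm does.

In Section III we let an adversary choose the valid columns. We introduce the *volume selector*, which picks the column of the current plan that contradicts the largest volume of dual prices. It receives $O(n)$ positive answers per bit of precision (Theorem 1).

In Section IV columns are valid independently. Theorem 1 then gives an exact optimum of a program with integer data in $O(n\log(n\Delta W)/p)$ queries (Theorem 2). The bound is $O(n\log(nW)/p)$ for any number $k$ of interchangeable robots and for maximum-weight bipartite matching. A similar bound holds for near-optimal policies of discounted Markov decision processes. If instead each robot has its own goal, then $\Omega(kn/(p\log n))$ queries can be necessary, for $p\le1/2$ and $k$ up to order $n/\log^2 n$ (Theorem 3).

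The bound of [13] does not depend on edge lengths. Our algorithm knows all the numbers in advance and pays only for queries, so one might expect that their size can be removed here too. Our main technical result is that it cannot: some programs require $\Omega(n^{1+\gamma}/p)$ queries, even to guess whether they are feasible (Theorem 4). This holds with independent, identically distributed columns, although a basic solution uses at most $n$ of them.

The closest earlier work is on stochastic matching [2, 5] and its extension to packing programs by Maehara and Yamaguchi [14]. Their adaptive algorithm also queries optimistic solutions, and its analysis also eliminates dual vectors. It finds a $(1-\varepsilon)$-approximation in a number of rounds that grows at least linearly in $1/\varepsilon$, so it gives no near-linear bound for exact optima.

Our upper bound builds on the center-of-gravity method [3, 12]. Vempala, Wang and Woodruff [19] used that method for distributed linear programming, and Blikstad et al. [4] used it for bipartite matching. It readily yields a non-lazy algorithm, which tests the columns violated by a central price vector. The additional point here is that a suitable column can always be found in the current optimistic plan. We know of no earlier lower bound of order $n^{1+\gamma}/p$ for independent columns.

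## II. The Model

An instance consists of a set $E$ of $m$ *columns* $a_e\in\mathbb R^n$, where $n\ge2$, costs $c_e\ge0$, and a nonzero vector $b\in\mathbb R^n$. For $S\subseteq E$, let
$$\mathrm{opt}(S)=\min\Big\{\sum_{e\in S}c_ex_e:\ \sum_{e\in S}x_ea_e=b,\ x\ge0\Big\},$$
with value $\infty$ if the program is infeasible. A vector $y\in\mathbb R^n$ *violates* $e$ if $a_e\cdot y>c_e$. It is *feasible for $S$* if it violates no column of $S$. By duality, $\mathrm{opt}(S)$ is the supremum of $b\cdot y$ over these vectors.

A hidden set $E'\subseteq E$ contains the *valid* columns. A subset $E_0\subseteq E'$, possibly empty, is known in advance. A query to $e$ returns Yes if $e\in E'$ and No otherwise. We write $Q_y$ for the columns known to be valid, including $E_0$, and $Q_n$ for those known to be invalid. In our upper bounds, several columns may share one query, such as the two directions of an edge.

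An algorithm is *$\varepsilon$-correct* if it stops only when $\mathrm{opt}(E\setminus Q_n)=\infty$ or
$$\mathrm{opt}(Q_y)\le(1+\varepsilon)\,\mathrm{opt}(E\setminus Q_n).$$
It has then certified infeasibility or a $(1+\varepsilon)$-optimal solution. For $\varepsilon=0$ we say *correct*. Its *cost* is the number of queries it makes. The *lazy* algorithms are those of the following form.

**Algorithm 1: LazyLP with tolerance $\varepsilon$**

1. Set $Q_y\gets E_0$ and $Q_n\gets\emptyset$.
2. Let $\nu=\mathrm{opt}(E\setminus Q_n)$. If $\nu=\infty$, report infeasibility.
3. If $\mathrm{opt}(Q_y)\le(1+\varepsilon)\nu$, return a basic optimum over $Q_y$.
4. Compute a basic optimum $x$ over $E\setminus Q_n$. Let the selector choose $e\notin Q_y$ with $x_e>0$.
5. Query $e$, update $Q_y$ or $Q_n$, and go to step 2.

We close this section with three examples.

- *Interchangeable robots.* A roadmap with positive lengths has $k$ starts and $k$ goals, all distinct. We want $k$ paths of least total length that join the starts to the goals in any order. This is a flow problem with one row per vertex. For $k=1$, Algorithm 1 is the LazySP scheme of [8]. We may also require vertex-disjoint paths. The rows then say that each non-goal is left once and each non-start is entered once, and every vertex that is neither has a known loop of cost zero.
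- *Bipartite matching.* Each vertex has a row and a known slack column. With weights in $[0,W]$, an edge costs $W$ minus its weight, a left slack costs $W$, and a right slack costs $0$.
- *Markov decision processes.* There are $n$ states and a discount factor $\beta<1$. An action at state $i$ with transition vector $P$ has column $\mathbf 1_i-\beta P$, and $b$ is the all-ones vector. Basic solutions are policies, and the objective is the sum of the costs-to-go of all states.

## III. The Deterministic Setting

Here $E'$ is arbitrary. The number of No answers may be as large as $m$, so we bound the number of Yes answers.

Suppose for now that all costs are positive. Let $r=\min_e c_e/\|a_e\|_1$, so that the cube $[-r,r]^n$ is feasible for $E$. Let $V$ be the largest finite value of $\mathrm{opt}(S)$ over $S\supseteq E_0$. The algorithm is given a radius $R\ge r$ with the following property: for every $S\supseteq E_0$, some $y\in[-R,R]^n$ is feasible for $S$ and satisfies
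$$b\cdot y\ge\min\{\mathrm{opt}(S),2V\}.$$
Such a radius exists by duality. We call $\kappa=R/r$ the *condition number*.

At any step, consider the convex set
$$K=\{y\in[-R,R]^n:\ y\text{ is feasible for }Q_y,\ \ b\cdot y>\nu\}.$$
Its points are proofs that the verified columns cannot yet match the optimistic plan. Neither answer can enlarge $K$: a Yes adds a constraint, and a No can only raise $\nu$.

**Definition 1.** A *volume selector* returns a column $e$ with $x_e>0$ that is violated by at least a quarter of the volume of $K$.

**Theorem 1.** *Let the costs be positive and $\varepsilon\in(0,1]$. A volume selector exists, and for every $E'$, LazyLP with any volume selector receives at most $5n\ln(4\kappa/\varepsilon)$ Yes answers.*

*Proof.* We first show that $K$ stays large while the algorithm runs.

**Claim 1.** *At step 4, $K$ contains a cube of side $\varepsilon r/2$.*

*Proof.* We have $\mathrm{opt}(Q_y)>(1+\varepsilon)\nu$ and $2V\ge(1+\varepsilon)\nu$. So some $y^*\in[-R,R]^n$ is feasible for $Q_y$ and has $b\cdot y^*\ge(1+\varepsilon)\nu$. For $z\in[-r,r]^n$, weak duality applied to $-z$ gives $b\cdot z\ge-\nu$. The point $y=(1-\frac\varepsilon4)y^*+\frac\varepsilon4z$ lies in $[-R,R]^n$, is feasible for $Q_y$, and satisfies
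$$b\cdot y\ge\big(1+\varepsilon-\tfrac\varepsilon4(2+\varepsilon)\big)\nu>\nu,$$
because $\nu>0$. ∎

The next claim is the reason that laziness loses nothing.

**Claim 2.** *At step 4, some $e$ with $x_e>0$ is violated by more than a third of the volume of $K$.*

*Proof.* The centroid $\bar y$ of $K$ lies in $K$, so
$$\sum_e x_e(a_e\cdot\bar y-c_e)=b\cdot\bar y-\nu>0.$$
Hence $\bar y$ violates some $e$ with $x_e>0$, and so does the whole halfspace $\{y:a_e\cdot y\ge a_e\cdot\bar y\}$. Grünbaum's theorem [12] states that a closed halfspace containing the centroid of a convex body contains at least an $\exp(-1)$ fraction of its volume. ∎

No point of $K$ violates a column of $Q_y$, so the selected column is new. Suppose step 4 is reached after $t$ Yes answers. Each removed at least a quarter of $K$, so
$$(\varepsilon r/2)^n\le(3/4)^t(2R)^n.$$
Thus $t\le3.5\,n\ln(4\kappa/\varepsilon)$. The last query adds at most one. ∎

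For integer data, a small tolerance gives an exact answer.

**Corollary 1.** *Suppose the data are integers, $0\le c_e\le W$, $\|b\|_\infty\le W$, and all square subdeterminants of the matrix $(a_e)_{e\in E}$ have absolute value at most $\Delta$, where $\Delta\ge1$. Then a correct lazy algorithm receives $O(n\log(n\Delta W))$ Yes answers.*

*Proof.* By Cramer's rule, a basic solution has $\|x\|_1\le n^2\Delta W$, and its entries have a common denominator of at most $\Delta$. Distinct costs of basic solutions therefore differ by at least $\Delta^{-2}$. Replace each $c_e$ by $(n^2\Delta^3W+1)c_e+1$. Every basic optimum for the new costs is optimal for the old ones. So we may assume $c_e\ge1$, after increasing $W$ polynomially.

Now $r\ge1/(n\Delta)$ and $V\le\bar V:=n^2\Delta W^2$. If $\mathrm{opt}(S)$ is finite, Cramer's rule gives a dual optimum with entries at most $n\Delta W$ in absolute value. If it is infinite, Farkas' lemma says that $b\cdot u>0$ somewhere on the cone $\{u:a_e\cdot u\le0\text{ for all }e\in S\}$. This cone is generated by integer vectors with entries at most $\Delta$ in absolute value [17]. One generator $u$ has $b\cdot u\ge1$, and we take $y=2\bar Vu$.

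Hence $R=2\Delta\bar V$ is a valid radius. The tolerance $\varepsilon=1/(2\Delta^2\bar V)$ forces $\mathrm{opt}(Q_y)=\nu$ at step 3. Theorem 1 completes the proof. ∎

A standard halving argument gives a weaker bound that ignores the numbers. The sets $\{e:y\text{ violates }e\}$ form a family of VC dimension at most $n$, so there are at most $(m+1)^n$ of them. Call such a set *active* if it comes from some $y$ that is feasible for $Q_y$ and has $b\cdot y>\nu$. An active set exists at step 4, and each active set meets the support of $x$, as in Claim 2. That support has at most $n$ columns. Querying the one that lies in the most active sets therefore yields at most $n^2\ln(m+1)+1$ Yes answers, for arbitrary real data and $\varepsilon=0$.

## IV. The Probabilistic Setting

From now on, the answers to distinct queries are independent. Each is Yes with probability at least $p$ in the upper bounds, and exactly $p$ in the lower bounds.

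### A. Query Complexity Bounds

**Theorem 2.** *Under the assumptions of Corollary 1, a correct lazy algorithm has expected cost*
$$O\big(n\log(n\Delta W)/p\big).$$
*Under those of Theorem 1, an $\varepsilon$-correct lazy algorithm has expected cost $O(n\log(4\kappa/\varepsilon)/p)$. For rational inputs, both run in randomized polynomial time. Neither needs to know $p$.*

*Proof.* Given the past, each query returns Yes with probability at least $p$. So the expected cost is at most $1/p$ times the expected number of Yes answers.

It remains to implement the selector. The closure of $K$ is an explicit polytope, and the cube of Claim 1 can be found by linear programming. We can therefore sample from $K$ almost uniformly in polynomial time [10]. Using $O(\log m)$ samples, estimate the violated fraction for each column in the support of $x$. Select the unqueried column with the largest estimate.

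With probability at least $1-1/m$, all estimates in all of the at most $m$ iterations are accurate to within $1/24$. By Claim 2, this is then a volume selector. Otherwise the algorithm is still correct and makes at most $m$ queries. ∎

**Corollary 2.** *The following problems have lazy algorithms with the stated expected cost.*

1. *Optimal routing of any number of interchangeable robots, with or without vertex-disjointness, and maximum-weight bipartite matching, on $n$ vertices with lengths or weights in $\{1,\dots,W\}$:* $\ O(n\log(nW)/p)$.
2. *Finding a policy within $\varepsilon\in(0,1]$ of optimal at every state, in an $n$-state process with costs in $[1,W]$, horizon $H=1/(1-\beta)$, and a known valid action at each state:* $\ O(n\log(nWH/\varepsilon)/p)$.

*Proof.* In part 1 the matrices are totally unimodular and have at most $2n$ rows. In part 2, the optimal costs-to-go form a dual optimum, so we may take $R=WH$. Also $r\ge1/2$ and $V\le nWH$. Tolerance $\varepsilon/(nWH)$ makes the sum of the errors over all states at most $\varepsilon$. ∎

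A single robot already requires $\Omega(n/p)$ queries on a multigraph [13, Theorem 4]. So the routing bound is tight up to its logarithm. It is essential that the robots are interchangeable, as we show next with a convex-length construction in the style of Coppersmith and Elkin [7].

**Theorem 3.** *There is a constant $c>0$ such that the following holds for $p\le1/2$, large $n$, and $k\le cn/\log^2n$. Some undirected multigraph with at most $n$ vertices and polynomially bounded integer lengths has $k$ pairs $(s_j,t_j)$ such that certifying a shortest path, or its absence, for every pair takes $\Omega(kn/(p\log n))$ expected queries.*

*Proof.* A *link* is a bundle of $\lceil1/(2p)\rceil\le1/p$ parallel edges. It is *blocked* if all of them are invalid, which has probability at least $(1-p)^{1/p}\ge1/4$.

Let $L=\lceil4\ln n\rceil$, $w=\lfloor n/(4L+4)\rfloor$ and $\Lambda=n^4$. Choose $c$ so that $kL\le w$. Besides the terminals, the vertices are the pairs $(i,x)$ with $0\le i\le L$ and $x\in[2w]$. For each $j\in[k]$, add the following links:

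- from $(i-1,x)$ to $(i,x+j)$, of length $\Lambda+j^2$, whenever both vertices exist;
- from $s_j$ to $(0,x)$, of length $\Lambda+2jx$, for $x\in[w]$;
- from $(L,x)$ to $t_j$, of length $\Lambda-2jx$, for $x\in[2w]$.

An $s_j$–$t_j$ path uses at least $L+2$ links. If it uses exactly that many, with slopes $d_1,\dots,d_L$, its length is
$$(L+2)\Lambda-Lj^2+\sum_i(d_i-j)^2.$$
A path with more links has length above $(L+2)\Lambda$. So the shortest candidates for pair $j$ are the $w$ straight lines of slope $j$. No two of these $kw$ lines share a link.

With probability at least $1-w(3/4)^L\ge1/2$, every line of pair $j$ contains a blocked link. The algorithm must then query a whole link on each of them. Its expected cost is at least $kw/(4p)$. ∎

### B. Superlinear Cost for General Programs

We now show that no bound of the form $n\,\mathrm{polylog}(m)/p$ holds for all programs.

The idea is to let two subproblems share the same rows. We build a gadget with six subproblems that occupy the rows of only three. In every outcome, just one member of each pair matters. Which one matters depends on the other pairs in a cyclic way, so whichever subproblem an algorithm solves first may turn out to be irrelevant. The algorithm must then solve more than three on average, and recursion turns this constant loss into a power of $n$.

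The obstacle is that an algorithm need not finish a subproblem. A few queries might reveal its likely outcome, and with it the subproblems that matter. We prevent this by combining many gadgets through a random monotone formula, about which almost nothing can be learned until nearly all gadgets are resolved.

The gadget refines a partition of the three-dimensional cube that no decision tree induces; see [11, 16] for such partitions. The formula is modeled on Talagrand's random DNF [18]. Its analysis borrows a list-recovery argument of the kind used in [20], and a direct-product martingale in the spirit of [9].

**Theorem 4.** *There are constants $\gamma,c>0$ such that, for every $p\in(0,1/2]$ and all large $n$, there is a program with $n$ rows, $O(n^2/p)$ columns, unit costs, integer entries of $n^{O(1)}$ bits, and $E_0=\emptyset$, with the following property. Every randomized algorithm that makes at most $cn^{1+\gamma}/p$ queries misjudges whether $\mathrm{opt}(E')<\infty$ with probability at least $0.33$. In particular, every correct algorithm has expected cost $\Omega(n^{1+\gamma}/p)$.*

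*Proof.* A *configuration* $\mathcal P$ is a finite family of points in $\mathbb Z^d$. Some points are *sure*, that is, always valid. The others are valid independently with probability $p$. We remove the sure points at the end.

The configuration is *live* if the origin is in the convex hull of its valid points, and *dead* otherwise. Being live is the same as feasibility of the program with columns $(\alpha,1)$, for $\alpha\in\mathcal P$, and $b=(0,\dots,0,1)$.

For $t\ge1$, call $\mathcal P$ *$t$-hard* if every deterministic algorithm making fewer than $t$ queries satisfies the following. With probability at least $0.999$, the conditional probability that $\mathcal P$ is live, given the answers, lies in $[1/3,2/3]$. In particular, the unconditional probability lies in this interval.

We will find an absolute constant $N$ for which the following holds:

> $(\ast)$ A $t$-hard configuration in dimension $d$ yields a $3.05Nt$-hard configuration in dimension at most $3Nd+8^N$.

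*The gadget.* A gadget has six bits, grouped into three *slots* $\{x_1,x_1'\}$, $\{x_2,x_2'\}$, $\{x_3,x_3'\}$. Every assignment agrees with exactly one line of the following table, and this defines its *level*.

| Level | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| 0 | $x_1'=0$ | $x_2=0$ | $x_3=0$ |
| 1 | $x_1'=1$ | $x_2=0$ | $x_3=0$ |
| 2 | $x_1=0$ | $x_2=1$ | $x_3=0$ |
| 3 | $x_1=0$ | $x_2'=0$ | $x_3=1$ |
| 4 | $x_1=0$ | $x_2'=1$ | $x_3=1$ |
| 5 | $x_1=1$ | $x_2=0$ | $x_3=1$ |
| 6 | $x_1=1$ | $x_2=1$ | $x_3'=0$ |
| 7 | $x_1=1$ | $x_2=1$ | $x_3'=1$ |

Let $\mathrm{One}(v)$ and $\mathrm{Zero}(v)$ be the bits that line $v$ sets to $1$ and to $0$. By inspection, whenever $v>u$, one of the following holds.

- (G1) $\mathrm{One}(v)\cap\mathrm{Zero}(u)$ contains an unprimed bit.
- (G2) $(v,u)$ is $(1,0)$, $(4,3)$ or $(7,6)$. The two lines then use the same three bits, and $\mathrm{One}(v)\cap\mathrm{Zero}(u)$ consists of a primed bit.

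The intersection is never empty, so the level is a nondecreasing function of the bits.

Take $N$ gadgets. Give each of the $6N$ bits an independent copy of $\mathcal P$, and let the bit be $1$ when its copy is live. Let $\ell\in\{0,\dots,7\}^N$ be the vector of levels. The next claim lets the two copies in each slot share coordinates.

**Claim 3.** *Let $F:\{0,\dots,7\}^N\to\{0,1\}$ be nondecreasing, with $F(0)=0$. There is a configuration $\mathcal P'$ in dimension at most $3Nd+8^N$ that is live exactly when $F(\ell)=1$. It has one point for each point of the $6N$ copies, and at most $8^N$ further sure points.*

*Proof.* By strict separation and finiteness, there is an integer $M\ge1$ with the following property. Whenever $\mathcal P$ is dead, some vector $\xi$ has $\xi\cdot\alpha\ge1$ for all valid $\alpha$ and $|\xi\cdot\alpha|\le M$ for all $\alpha\in\mathcal P$.

Let $\Gamma=10MN$ and $U=F^{-1}(0)$. For a bit $e$, let $\bar e$ be the other bit of its slot. Let $\omega(e)=1$ if $e$ is unprimed and $\omega(e)=0$ otherwise. For $e$ in gadget $i$ and $u\in U$, define
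$$z_u(e)=\begin{cases}\Gamma^{\omega(e)+24-3u_i}&e\in\mathrm{Zero}(u_i),\\0&\text{otherwise,}\end{cases}\qquad g_e(u)=\begin{cases}-z_u(e)&e\in\mathrm{Zero}(u_i),\\1+2Mz_u(\bar e)&\text{otherwise.}\end{cases}$$

The new space is $\mathbb R^U$ times one block $\mathbb R^d$ for each of the $3N$ slots. A point $\alpha$ of copy $e$ becomes the point with $g_e$ in $\mathbb R^U$, with $\alpha$ in the block of $e$'s slot, and with zeros elsewhere. We add the unit vectors of $\mathbb R^U$ as sure points.

Suppose $F(\ell)=1$. Give each bit $e\in\mathrm{One}(\ell_i)$ of gadget $i$ the weight $\lambda_e=\Gamma^{\omega(e)+3\ell_i}\le\Gamma^{22}$. Give all other bits weight zero. Fix $u\in U$ and put $D=24+3(\ell_i-u_i)$. The contribution of gadget $i$ to $\sum_e\lambda_eg_e(u)$ is bounded as follows, using $\omega(e)+\omega(\bar e)=1$.

- If $\ell_i\le u_i$, it is at most $3(2M\Gamma^{25}+\Gamma^{22})\le9M\Gamma^{25}$.
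- If $\ell_i>u_i$ and (G1) holds, it is at most $-\Gamma^{D+2}+3(2M\Gamma^{D+1}+\Gamma^{22})\le-\Gamma^{27}$.
- If $\ell_i>u_i$ and (G2) holds, it is at most $-\Gamma^{27}+3\Gamma^{22}\le-\Gamma^{27}/2$.

Since $F$ is nondecreasing, $\ell_i>u_i$ for some $i$. As $\Gamma^2>18MN$, every coordinate of $\sum_e\lambda_eg_e$ is negative. Each copy with $\lambda_e>0$ is live, so $(g_e,0)$ is in the hull of the valid points. Adding multiples of the unit vectors gives a nontrivial nonnegative combination equal to zero. Thus $\mathcal P'$ is live.

Suppose $F(\ell)=0$, and put $u=\ell$. For each gadget $i$ and each $e\in\mathrm{Zero}(u_i)$, copy $e$ is dead and has a vector $\xi_e$ as above. Each slot contains at most one such bit. Let $y$ equal $\mathbf 1_u$ in $\mathbb R^U$, equal $2z_u(e)\xi_e$ in the block of each such $e$, and vanish elsewhere.

On a valid point of such a copy, $y$ takes a value of at least $-z_u(e)+2z_u(e)\ge1$. On a point of any other copy $e$, it takes a value of at least $g_e(u)-2Mz_u(\bar e)=1$. All $|g_e(u')|$ are at most $\Gamma^{26}$. So after adding $\eta=1/(2\cdot8^N\Gamma^{26})$ to every $U$-coordinate of $y$, its value is at least $\eta$ on all valid points, including the unit vectors. Thus $\mathcal P'$ is dead. ∎

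Dividing the last vector by $\eta$ shows that $\mathcal P'$ admits a constant $M'\le(2M)^C$, where $C$ depends only on $N$. The new coordinates obey the same bound.

*The formula.* Put $N=w^3$ for a large integer $w$. Until $(\ast)$ is proved, $o(1)$ and "with high probability" refer to $w\to\infty$. All estimates are uniform in $\mathcal P$, $t$ and the algorithm.

The bits are independent, each equal to $1$ with the same probability in $[1/3,2/3]$. So $q_v:=\Pr[\ell_i\ge v]$ lies in $[1/27,26/27]$ for $v\in[7]$.

Call a pair $(i,v)\in[N]\times[7]$ *true* if $\ell_i\ge v$. A *term* is a set of $7w$ pairs from distinct gadgets, with $w$ pairs for each $v$. It *holds* if all its pairs are true, which has probability $\rho=\prod_vq_v^w$. Let $J=\lceil1/(2\rho)\rceil$, so that $J\rho=1/2+o(1)$.

For a set $S$ of pairs, let $S_v=\{i:(i,v)\in S\}$. Call $S$ *thin* if $|S_v|\le q_vN+N^{2/3}$ for all $v$, and $|S_v|\le(q_v-10^{-7})N$ for some $v$.

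**Claim 4.** *For large $w$ there are terms $T_1,\dots,T_J$ such that:*

*(a) the sum of $\Pr[T_j\text{ and }T_{j'}\text{ hold}]$, over all $j\ne j'$ whose terms share a gadget, is $O(1/w)$;*

*(b) for every thin $S$, fewer than $N$ indices $j$ have $|T_j\setminus S|\le\sqrt w$.*

*Proof.* Choose the terms independently and uniformly. Two terms share at least $k$ gadgets with probability at most $(49w^2/N)^k=(49/w)^k$. If they share exactly $k$, both hold with probability at most $27^k\rho^2$. The sum in (a) therefore has expectation $O(1/w)$. By Markov's inequality, (a) holds with probability at least $1/2$.

Fix a thin $S$, and expose the pairs of a random term one at a time. A pair with threshold $v$ falls in $S$ with conditional probability at most $|S_v|/(N-7w)$. This is at most $(1+o(1))q_v$, with an extra factor $1-10^{-7}$ for one value of $v$. There are at most $(7w)^{\sqrt w}$ ways to exempt $\lfloor\sqrt w\rfloor$ positions. Hence
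$$\Pr\big[|T\setminus S|\le\sqrt w\big]\le(7w)^{\sqrt w}\,27^{\sqrt w}\,\rho\,(1+o(1))^{7w}(1-10^{-7})^{w-\sqrt w}=\rho\,2^{-\Omega(w)}.$$
The probability that $N$ of the $J$ terms have this property is at most $(J\rho\,2^{-\Omega(w)})^N$. A union bound over the $2^{7N}$ sets $S$ shows that (b) holds with high probability. ∎

Let $F(\ell)=1$ when some $T_j$ holds, and let $\mathcal P'$ be given by Claim 3.

*Opening copies.* Fix a deterministic algorithm that makes fewer than $3.05Nt$ queries to $\mathcal P'$. We *open* a copy as soon as it has received at least $t$ queries, or its conditional probability of being live leaves $[1/3,2/3]$. For the analysis, we then reveal the status of all its points.

Let $\mathcal F_\tau$ consist of the first $\tau$ answers and everything revealed by then, and let $\mathcal F$ be the final information. Given $\mathcal F_\tau$, the unrevealed points keep their independent distribution. So the bits are conditionally independent, opened bits are known, and each unopened bit is $1$ with probability in $[1/3,2/3]$. Each step affects only one copy.

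Call a pair *certified* if it is true when all unopened bits are set to $0$. Let $S$ be the set of certified pairs. It only grows, and all its pairs are true.

**Claim 5.** *With high probability, the final set $S$ is thin.*

*Proof.* We first bound the number of opened copies. At most $3.05N$ copies receive $t$ or more queries. Call a copy *lucky* if it is opened after fewer than $t$ queries.

For an unopened copy $e$, let $\varphi_e$ be the largest probability that it becomes lucky, over all ways of continuing to query it alone. Once it is opened, freeze $\varphi_e$ at $1$ if it was lucky and at $0$ otherwise. Initially $\varphi_e\le0.001$, by hardness applied to an algorithm that stops on becoming lucky.

Each $\varphi_e$ is a supermartingale, and only one of them changes per step. So $\prod_e(1+\varphi_e)$ is a supermartingale. The probability of $0.05N$ or more lucky copies is thus at most $1.001^{6N}2^{-0.05N}=o(1)$. With high probability, at most $3.1N$ copies are opened.

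Call a gadget *touched* if one of its bits is opened, and *settled* if its opened bits determine its level. A settled gadget has all three bits of its line opened. Call a touched gadget *wasteful* if its first opened bit does not appear in its line.

The bits $x_1$, $x_2$, $x_3$ are absent from the line exactly when, respectively,
$$x_2=x_3=0,\qquad (x_1,x_3)=(0,1),\qquad x_1=x_2=1.$$
Their primed partners are absent on the complementary events. So just after gadget $i$ is first touched, its conditional probability $\sigma_i$ of being wasteful is at least $1/9$.

Consider the process that is $0$ until this moment, and afterwards equals the conditional probability that gadget $i$ is wasteful, minus $\sigma_i$. When the algorithm ends, continue by revealing the remaining points one at a time, without counting further openings. These $N$ processes are martingales bounded by $1$, and no two change in the same step. They are therefore uncorrelated, and their final sum has variance at most $N$. By Chebyshev's inequality, with high probability,
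$$\#\text{wasteful}\ge\tfrac19\,\#\text{touched}-N^{2/3}.$$
It follows that
$$3.1N\ge\#\text{opened}\ge3\,\#\text{settled}+\#\text{wasteful}\ge\tfrac{28}9\,\#\text{settled}-N^{2/3}.$$
So at least $0.003N$ gadgets are unsettled.

An unsettled gadget has a true but uncertified pair whenever all its unopened bits equal $1$. Given $\mathcal F$, these events are independent, and each has probability at least $3^{-6}$. With high probability there are thus at least $4\cdot10^{-6}N$ true uncertified pairs. At least $5\cdot10^{-7}N$ of them have the same threshold. Also, with high probability, each threshold $v$ has at most $q_vN+N^{2/3}$ true pairs. Together these facts make $S$ thin. ∎

**Claim 6.** *For large $w$, the configuration $\mathcal P'$ is $3.05Nt$-hard.*

*Proof.* Let $\pi_j=\Pr[T_j\text{ holds}\mid\mathcal F]$ and $Z=\sum_j\pi_j$. Then $\mathbb EZ=J\rho$. Let $\pi_{jj'}$ be the conditional probability that both $T_j$ and $T_{j'}$ hold.

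If the two terms share no gadget, then $\pi_j\pi_{j'}=\pi_{jj'}$, whose expectation is $\rho^2$. Otherwise $\pi_j\pi_{j'}\le\pi_{jj'}$, because two conditions on the same gadget are nested. Claim 4(a) gives
$$\mathbb EZ^2\le(J\rho)^2+O(1/w)+\mathbb E\sum_j\pi_j^2.\tag{1}$$
Since $\sum_j\pi_j^2\le Z$, we have $\mathbb EZ^2=O(1)$. We next show that the last term of (1) is $o(1)$.

At any time, an uncertified pair is true with conditional probability at most $1-3^{-6}$. Put $\theta=(1-3^{-6})^{\lfloor\sqrt w\rfloor}$, so that $N\theta=o(1)$. Call $j$ *dangerous* once $|T_j\setminus S|\le\sqrt w$. If $j$ never becomes dangerous, then $\pi_j\le\theta$.

One step reduces $|T_j\setminus S|$ by at most one. So at the moment $j$ becomes dangerous, the conditional probability of $T_j$ is still at most $\theta$. Let $\mathcal D$ consist of the first $N$ indices to become dangerous, with ties broken by index, or all of them if there are fewer. Membership of $j$ in $\mathcal D$ is decided at the moment it becomes dangerous. Optional stopping therefore gives $\mathbb E\sum_{j\in\mathcal D}\pi_j\le N\theta$.

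When the final $S$ is thin, Claim 4(b) puts every dangerous index in $\mathcal D$. Therefore
$$\sum_j\pi_j^2\le\theta Z+\sum_{j\in\mathcal D}\pi_j+Z\cdot\mathbf 1[S\text{ is not thin}].$$
By Claim 5 and the Cauchy–Schwarz inequality, the right-hand side has expectation $o(1)$. By (1), $Z$ converges in probability to $1/2$.

The Bonferroni inequalities give
$$Z-\tfrac12\sum_{j\ne j'}\pi_{jj'}\le\Pr[\mathcal P'\text{ is live}\mid\mathcal F]\le Z.$$
By Claim 4(a), the sum is at most $Z^2$ plus a nonnegative variable of mean $o(1)$. So the expected distance of $\Pr[\mathcal P'\text{ is live}\mid\mathcal F]$ from the interval $[3/8,1/2]$ is $o(1)$.

Distance to an interval is convex. By Jensen's inequality, the same estimate holds when we condition only on the algorithm's answers. By Markov's inequality, that conditional probability lies outside $[1/3,2/3]$ with probability $o(1)$, which is below $0.001$ for large $w$. ∎

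Fixing a large enough $w$ proves $(\ast)$.

*The recursion.* Start in dimension one with $k$ copies of the origin, where $k=O(1/p)$ is the least integer with $1-(1-p)^k\ge0.35$. As $p\le1/2$, this probability is below $0.6$. Fewer than $0.001/p$ queries find a valid point with probability at most $0.001$. If they find none, the probability of being live drops by at most $0.001$. So this configuration is $\max\{1,0.001/p\}$-hard.

After $h$ applications of $(\ast)$, the dimension is $O((3N)^h)$ and the hardness is at least $0.001(3.05N)^h/p$. There are $O((6N)^h/p)$ points, of which $s=O((6N)^h)$ are sure. By the remark after Claim 3, the entries have $2^{O(h)}$ bits.

Define $\gamma$ by $(3N)^{1+\gamma}=3.05N$. Choose $h$ so that $(3N)^h=\Theta(n)$ and the dimension is below $n$, and pad with zero rows. For a suitable $c$, every deterministic algorithm with at most $cn^{1+\gamma}/p$ queries errs with probability at least $0.999/3$. By averaging, so does every randomized one.

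Finally, replace each sure point by $\lceil\ln(1000s)/p\rceil$ ordinary copies of it. With probability at least $0.999$, every such group contains a valid point, and feasibility is unchanged. An algorithm for the old instance can simulate these copies with its own coins. So the error probability on the new instance is at least $0.332$. The number of columns is $O(h(6N)^h/p)=O(n^2/p)$.

A correct algorithm determines feasibility when it stops. It must therefore exceed $cn^{1+\gamma}/p$ queries with probability at least $0.33$. ∎

## V. Discussion

**The exponent for general programs.** For fixed $p\le1/2$ and polynomially many columns, the worst-case expected cost lies between $\Omega(n^{1+\gamma})$ and the $O(n^2\log n)$ given by the halving argument of Section III. Our $\gamma$ is tiny, because the formula needs a very large $N$. The true exponent remains open.

**Is the logarithm needed for flows?** The programs of Theorem 4 use coefficients at many different scales, and they are not flow problems. We do not know whether interchangeable robots can be routed with $O(n/p)$ queries. Nor do we know whether $n\,\mathrm{polylog}(n)/p$ queries suffice for an exact optimum with arbitrary real lengths.

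**Programs with many rows.** Theorem 2 depends on having a formulation with few rows. Theorem 3 shows that this matters: giving each robot its own goal multiplies both the rows of the natural formulation and the worst-case cost by about $k$. Exact matching in nonbipartite graphs, whose standard formulation has exponentially many rows, is not covered by our results.

**The price of selecting.** The volume selector runs in polynomial time, but it samples from a polytope before every query, and its queries are sequential. Its proof uses independence only through the conditional probability $p$ of a Yes, so it tolerates any correlations that preserve this bound. A cheap combinatorial selector with the same guarantee for flows would make Corollary 2 more useful in practice.
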